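# The Gradient Complexity of Sum-of-Nonconvex Optimization with Convex Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many component gradients $m$ agents need to minimize a finite sum with a strongly convex regularizer, when the components are smooth and possibly nonconvex but each agent's average is convex. With $n$ components per agent, equal upper and lower smoothness, and condition number $\kappa$, the optimal number of gradients per agent is
$$\Theta\big(\min\{n^{3/4}m^{-1/4},\ n\,m^{-1/2}\}\sqrt\kappa\,\log(1/\epsilon)\big).$$
Thus local convexity gives no gain when $m\le n$, and sampling within an agent gives no gain when $m\ge n$. The lower bound uses quadratics and covers all randomized algorithms. We also determine the complexity for unequal data sizes and for lower smoothness exceeding upper smoothness, with a new algorithm that attains it. The bounds are tight in unrestricted dimension, for $\epsilon$ below an absolute constant and $\kappa$ above an explicit threshold. They count gradients only, not communication.

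## 1 Introduction

When a dataset is divided among agents, the objective has three levels: single samples, local averages, and the global average. Convexity can be assumed at any of them. This paper asks what the assumption is worth at the middle level.

Suppose agent $i\in[m]$ stores the components $g_a$ with $a\in I_i$. The sets $I_i$ partition $[N]$ and have sizes $n_i\ge1$. The agents solve
$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f:=\frac1N\sum_{a=1}^Ng_a,\qquad f_i:=\frac1{n_i}\sum_{a\in I_i}g_a. \tag{1}$$
The regularizer $\psi$ is $\sigma$-strongly convex. Each $g_a$ has curvature between $-\ell_2$ and $\ell_1$, where $\ell_2\ge\ell_1\ge\sigma$. We write $\kappa=\ell_1/\sigma$ and $\rho=\ell_2/\ell_1$.

Liu and Low (2024) treat the case $n_i=n$ with convexity assumed only for $f$. Their method PMGT-KatyushaX makes $\mathcal O((n+\rho^{1/4}n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ stochastic first-order oracle (SFO) calls per agent. We ask how far this can be improved, even if every $f_i$ is convex. That situation occurs in shift-and-invert PCA when the shift exceeds the top eigenvalue of every local covariance matrix.

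For $\rho=1$, existing methods offer two options, each of which ignores part of the structure.

(i) KatyushaX on the pooled data ignores local convexity. Its leading cost per agent is $n^{3/4}m^{-1/4}\sqrt\kappa$.

(ii) Katyusha on $f_1,\dots,f_m$ ignores the local finite sums. Its leading cost per agent is $nm^{-1/2}\sqrt\kappa$.

One might hope to combine the savings and reach $n^{3/4}m^{-1/2}\sqrt\kappa$. We show that this is impossible.

To state the general answer, let $T$ be the positive solution of
$$T=\sum_{i=1}^mn_i\min\{\sqrt{n_i},\,(\rho T)^{1/5}\},\qquad\text{and set}\qquad \mathcal C:=T\sqrt{\kappa/N}. \tag{2}$$
The right side of the equation, divided by $T$, is continuous, decreases strictly to zero, and is at least one at $T=N$. Hence $T$ is unique and $T\ge N$. For equal sizes, $\mathcal C$ equals $\mathcal C_m$, where
$$\mathcal C_r:=\min\{N/\sqrt r,\ \rho^{1/4}N^{3/4}\}\sqrt\kappa. \tag{3}$$

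Our results follow. Each lower bound needs high dimension and $\epsilon\le e^{-16}$, and needs its leading factor ($\mathcal C$ or $\mathcal C_r$) to be at least $18N$.

- With convex local functions, the optimal total number of SFO calls is $\Theta(\mathcal C\log(1/\epsilon))$. For equal sizes and $\rho m\le n$, the bound of Liu and Low can therefore be lowered by a factor of order $m^{1/4}$ and no more.
- For unequal sizes, combining the two options can save a polynomial factor. Our algorithm pools the large agents and uses full gradients of the small ones.
- Any promise of convex nonnegative combinations of components, with weight vectors spanning $r$ dimensions together with $\mathbf 1$, leaves a lower bound of $\Omega(\mathcal C_r\log(1/\epsilon))$. In particular, promises of rank at most $\sqrt{N/\rho}$ give no gain.
- For equal sizes, all gain from local convexity disappears if the local functions may have curvature as low as $-\ell_2/n$.

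**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the lower bounds, and Section 5 gives the matching algorithm. Section 6 constructs the hard instance, and Section 7 lists open questions. The appendices contain the full proofs.

## 2 Related Work

### 2.1 Complexity of Finite Sums

**Every component is convex.** Katyusha (Allen-Zhu 2017) has leading cost $\sqrt{N\kappa}$. Woodworth and Srebro (2016) proved a corresponding lower bound for all randomized algorithms. Hendrikx, Bach, and Massoulié (2021) treated the decentralized case.

**Components may be nonconvex.** KatyushaX (Allen-Zhu 2018) has leading cost $\rho^{1/4}N^{3/4}\sqrt\kappa$, and Liu and Low (2024) decentralized it. The closest lower bound is due to Zhou and Gu (2019). It has order $N^{3/4}\sqrt\kappa$ for linear-span algorithms, with $\kappa$ defined by *average* smoothness. Their components are convex, and their individual smoothness is $\sqrt N$ times larger. In our parameters their bound is therefore $\sqrt{N\kappa}$.

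Peng, Tang, and Jia (2026) proved lower bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz objectives. Sokolov, Condat, and Richtárik (2026) gave upper bounds for nested nonconvex sums under similarity assumptions. We know of no earlier lower bound that separates convex local functions from convex components.

| Result | Convexity assumed | SFO calls per agent |
|---|---|---|
| PMGT-KatyushaX (Liu and Low 2024) | $f$ | $\mathcal O(n^{3/4}\sqrt\kappa)$ |
| KatyushaX on pooled data | $f$ | $\mathcal O(n^{3/4}m^{-1/4}\sqrt\kappa)$ |
| Katyusha with full local gradients | each $f_i$ | $\mathcal O(nm^{-1/2}\sqrt\kappa)$ |
| Woodworth and Srebro (2016) | each $g_a$ | $\Omega(n^{1/2}m^{-1/2}\sqrt\kappa)$ |
| **This paper** | each $f_i$ | $\Theta(\min\{n^{3/4}m^{-1/4},nm^{-1/2}\}\sqrt\kappa)$ |

*Table 1: Leading terms for $n_i=n$, $\rho=1$ and large $\kappa$. The factor $\log(1/\epsilon)$ is omitted.*

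### 2.2 Origins of the Techniques

Our instance unfolds the quadratic chain of Nesterov (2004) into a tree. Its analysis is a pointer-chasing argument in the spirit of Nisan and Wigderson (1993). Bounding coordinate sensitivities with an Auerbach basis is a standard device in sampling; see Langberg and Schulman (2010).

Our algorithm builds on SSNM (Zhou et al. 2019) and its non-uniform version (Wang and Zhang 2022), both of which need convex terms. To admit nonconvex terms, we add the pull toward a snapshot that Alacaoglu and Malitsky (2022) used for variational inequalities.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. We set $\mathrm{prox}_{\eta\psi}(x)=\arg\min_y\{\psi(y)+\|y-x\|^2/(2\eta)\}$. The minimizer of $F$ is $x^*$, and $\Delta=F(0)-F(x^*)$. Asymptotic notation hides only absolute constants.

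### 3.2 Problem Formulation

**Definition 3.1.** A differentiable function $g$ is *$(\ell_1,\ell_2)$-smooth* if, for all $x,y$,
$$-\tfrac{\ell_2}2\|x-y\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac{\ell_1}2\|x-y\|^2 .$$
An *instance* of (1) has any finite dimension, $(\ell_1,\ell_2)$-smooth components, a convex $f$, and a closed $\sigma$-strongly convex $\psi$ that is finite at $0$. It is *locally convex* if every $f_i$ is convex.

**Definition 3.2.** An SFO call at $(a,x)$ returns $g_a(x)$ and $\nabla g_a(x)$. An algorithm knows $\psi$, the partition and all parameters, and may choose its calls adaptively and at random. It is *$\epsilon$-accurate* on an instance if its output satisfies
$$\tfrac\sigma2\,\mathbb E\|\hat x-x^*\|^2\le\epsilon\Delta .$$

The guarantee $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon\Delta$ implies $\epsilon$-accuracy, so our lower bounds also apply to function values. Conversely, one proximal gradient step from an $\epsilon$-accurate point gives expected gap at most $\kappa\epsilon\Delta$.

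Communication is free in this model. The lower bounds therefore hold on every network.

## 4 Lower Bounds under Local Convexity

**Theorem 4.1.** *Let $\epsilon\le e^{-16}$ and $\mathcal C\ge18N$. An algorithm that is $\epsilon$-accurate on all locally convex instances makes at least*
$$\frac{\mathcal C}{7000}\log\frac1\epsilon$$
*expected SFO calls on one of them. That instance has quadratic components and $\psi=\frac\sigma2\|\cdot\|^2$.*

**Remark 4.2.** The hard components have upper curvature at most $7\ell_1/9$, and $\mathcal C\ge18N$ forces $\kappa\ge324$. We can therefore move $\psi$ into the components and keep them $(\ell_1,\ell_2)$-smooth. So the bound also holds when $\psi=0$ and every $f_i$ is $\sigma$-strongly convex.

The same construction handles overlapping promises and approximate ones.

**Theorem 4.3.** *Let $\epsilon\le e^{-16}$.*

*(a) Let $\mathcal M$ be any set of nonnegative vectors in $\mathbb R^N$ that contains $\mathbf 1$ and spans a space of dimension $r$. Consider the instances in which $\sum_a\mu(a)g_a$ is convex for every $\mu\in\mathcal M$. If $\mathcal C_r\ge18N$, then $\epsilon$-accuracy on this class requires at least $\mathcal C_r\log(1/\epsilon)/7000$ expected calls in the worst case.*

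*(b) Let $n_i=n$, and consider the instances in which every $f_i+\frac{\ell_2}{2n}\|\cdot\|^2$ is convex. If $\mathcal C_1\ge18N$, then $\epsilon$-accuracy on this class requires at least $\mathcal C_1\log(1/\epsilon)/7000$ expected calls in the worst case.*

**Remark 4.4.** Theorem 5.1 below, applied with all components in one group, attains $\mathcal C_1$ using only convexity of $f$. Hence (b) is tight, and (a) is tight for every $\mathcal M$ with $r\le\sqrt{N/\rho}$. When $r$ divides $N$, part (a) also shows that no promise of rank $r$ is more useful, beyond a constant factor, than convexity of $r$ equal disjoint groups.

## 5 Pooled-SSNM

For equal sizes, the better of options (i) and (ii) already matches Theorem 4.1. This section gives a method that is optimal for all sizes.

### 5.1 The Algorithm

**Pooling.** Put $t=(\rho T)^{1/5}$, and let $\mathcal S=\{i:\sqrt{n_i}\le t\}$ be the set of small agents. Merge the index sets of all other agents into a pool $I_0$ of size $n_0$, which may be empty. For $i\in\mathcal G:=\mathcal S\cup\{0\}$, define
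$$\phi_i=\frac1N\sum_{a\in I_i}g_a,\qquad L_i=\frac{\ell_1n_i}N .$$
Each $\phi_i$ is convex and $L_i$-smooth, and $f=\sum_{i\in\mathcal G}\phi_i$.

**Sampling rates.** Let $t_i=\sqrt{n_i}$ for $i\in\mathcal S$, and let $t_0=\min\{t,T\}$. Set
$$\tau=\frac1T\sqrt{\frac N{128\kappa}},\qquad\eta=\frac\tau\sigma,\qquad p_i=\max\Big\{\frac{t_i}{4T},\,2\tau\Big\},\qquad\tau_i=\frac\tau{p_i}. \tag{4}$$

**Variance control.** A small agent is sampled as a whole, so convexity bounds its variance by a Bregman divergence. Momentum toward its own anchor $y_i$ cancels that term. Pooled components are sampled one by one, and their variance is bounded by a squared distance. Pulling the iterate toward a snapshot $\tilde z$ cancels this second term.

> **Algorithm 1: Pooled-SSNM**
>
> Initialize $z=\tilde z=\tilde x=0$ and $y_i=0$ for $i\in\mathcal G$. Store $\nabla\phi_0(\tilde x)$ and $\nabla\phi_i(y_i)$ for $i\in\mathcal S$. Repeat $K$ times:
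>
> 1. Set $x_i=\tau_iz+(1-\tau_i)y_i$ for $i\in\mathcal G$.
> 2. Draw independent $\chi_i\sim\mathrm{Bernoulli}(p_i)$ for $i\in\mathcal S$ and $\chi_a'\sim\mathrm{Bernoulli}(p_0)$ for $a\in I_0$. Form
> $$v=\sum_{i\in\mathcal S}\Big[\nabla\phi_i(y_i)+\frac{\chi_i}{p_i}\big(\nabla\phi_i(x_i)-\nabla\phi_i(y_i)\big)\Big]+\nabla\phi_0(\tilde x)+\sum_{a\in I_0}\frac{\chi'_a}{Np_0}\big(\nabla g_a(x_0)-\nabla g_a(\tilde x)\big).$$
> 3. Set $z\leftarrow\mathrm{prox}_{\eta\psi}\big((1-p_0)z+p_0\tilde z-\eta v\big)$.
> 4. For each $i\in\mathcal G$, with probability $p_i$ and using fresh coins, set $y_i\leftarrow\tau_iz+(1-\tau_i)y_i$. After such an update with $i\in\mathcal S$, recompute $\nabla\phi_i(y_i)$. After one with $i=0$, set $\tilde z\leftarrow z$ and $\tilde x\leftarrow\tau_0\tilde z+(1-\tau_0)y_0$, and recompute $\nabla\phi_0(\tilde x)$.
>
> Output $z$.

### 5.2 Main Theorem

**Theorem 5.1.** *Let $0<\epsilon<1$ and $K=\lceil(2/\tau)\log(5/\epsilon)\rceil$. Algorithm 1 is $\epsilon$-accurate on every locally convex instance. In expectation, it queries each component of agent $i$*
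$$\mathcal O\Big(\big(1+\min\{\sqrt{n_i},t\}\sqrt{\kappa/N}\big)\log(5/\epsilon)\Big)$$
*times. The expected total is $\mathcal O((N+\mathcal C)\log(5/\epsilon))$.*

**Remark 5.2.** Let $\rho=1$. Suppose one agent holds about $N^{5/6}$ components and every other agent holds one. Then $T=\Theta(N^{25/24})$ and $\mathcal C=\Theta(N^{13/24}\sqrt\kappa)$. Pooling all agents has leading cost $N^{3/4}\sqrt\kappa$. Pooling none has leading cost $\sum_in_i^{3/2}\sqrt{\kappa/N}$, which is also of order $N^{3/4}\sqrt\kappa$.

Theorems 4.1 and 5.1 together give the following.

**Corollary 5.3.** *If $\epsilon\le e^{-16}$ and $\mathcal C\ge18N$, the optimal worst-case expected number of SFO calls on locally convex instances is $\Theta(\mathcal C\log(1/\epsilon))$. If also $n_i=n$, the optimal value of the largest expected number of calls by one agent is*
$$\Theta\Big(\min\Big\{\frac{\rho^{1/4}n^{3/4}}{m^{1/4}},\ \frac n{\sqrt m}\Big\}\sqrt\kappa\,\log\frac1\epsilon\Big).$$

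## 6 Proof Sketch of Theorem 4.1

We start from one convex quadratic per component, with curvature that may far exceed $\ell_1$. We split it into a secret part of small curvature and a public part of large curvature. The secret part stays with its component. The public part is spread over all components of the same agent. This leaves each local sum unchanged, and hence convex, while making every component smooth.

**Definition 6.1.** A *design* consists of disjoint nonempty alphabets $A_1,\dots,A_J\subseteq[N]$ of sizes $k_j$, numbers $s_j>0$, and a vector $\beta_b\in\mathbb R^N$ for each letter $b\in A_j$, such that
$$s_j^2\le k_j,\qquad s_j^4\le\rho k_j,\qquad\langle\mathbf 1,\beta_b\rangle=1,\qquad\|\beta_b\|_\infty\le2/s_j^2 .$$

For each alphabet, dropping the index $j$, put
$$\gamma=\frac{s^2}{\sqrt k},\qquad\lambda=\frac{\ell_1s^2}{9N},\qquad\theta=\sqrt{\frac\sigma\lambda},\qquad H=\Big\lceil\frac{\log(1/\epsilon)}{16\,\theta}\Big\rceil .$$
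Throughout this section $\epsilon\le e^{-16}$. Discard the alphabets with $\theta>1$.

Each remaining alphabet has its own tree, whose nodes are its words of length at most $2H$. Every node $w$ carries a variable $x_w\in\mathbb R^{d_0}$, and $x$ collects the variables of all trees. Every non-root node also carries an independent Haar-distributed orthogonal matrix $U_w$.

For a letter $b$, with sums over the words $w$ of its tree with $|w|<2H$, define
$$X_b=\sum_w\langle x_{wb},U_{wb}x_w\rangle,\qquad Y_b=\sum_w\|x_{wb}\|^2,\qquad Z=\sum_w\|x_w\|^2 .$$
The secret and public parts are
$$S_b=-2\gamma X_b-\gamma^2Y_b,\qquad P_b=(s^2+\gamma^2)Y_b+\frac{s^2}kZ .$$
Their sum is convex, since
$$S_b+P_b=s^2\sum_w\big\|x_{wb}-k^{-1/2}U_{wb}x_w\big\|^2. \tag{5}$$

Set $S_a=0$ if $a$ lies in no remaining alphabet. The hard instance is $\psi=\frac\sigma2\|\cdot\|^2$ and
$$g_a(x)=\frac{\ell_1}{18}\Big(S_a+\sum_b\beta_b(a)P_b\Big)-\sum_jc_j\langle e_1,x_{\mathrm{root}(j)}\rangle. \tag{6}$$
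Both sums run over the remaining alphabets, and the constants $c_j$ are chosen in Lemma 6.3.

**Lemma 6.2.** *Each $g_a$ is $(7\ell_1/9,\ell_2)$-smooth. If $\mu\ge0$ and $\langle\mu,\beta_b\rangle=\mu(b)$ for every letter $b$, then $\sum_a\mu(a)g_a$ is convex. In particular, $f$ is convex.*

Define unit vectors by $u_{\mathrm{root}}=e_1$ and $u_{wb}=U_{wb}u_w$. The minimizer lies along these vectors and is spread evenly over each level.

**Lemma 6.3.** *The $c_j$ can be chosen, independently of the matrices, so that $\Delta=\sum_jk_jH_j$ and, in each tree,*
$$x_w^*=k^{-|w|/2}\xi_{|w|}u_w\qquad\text{with}\qquad\sigma\xi_h^2\ge\sqrt\epsilon\,k\quad(0\le h\le2H).$$

Call a word *reached* if it is a subsequence of the sequence of indices that the algorithm queries.

**Lemma 6.4.** *For every $Q$ there is a $d_0$ such that the following holds for each algorithm making at most $Q$ calls. With probability at least $0.9$, every unreached word $w$ satisfies $|\langle\hat x_w,u_w\rangle|\le\frac12\|\hat x_w\|$.*

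Reaching half of the words of length $H$ takes $\Omega(kH)$ calls. Adding over the trees gives the main estimate.

**Lemma 6.5.** *Let $d_0$ be large enough. If an algorithm is $\epsilon$-accurate on (6) for all values of the matrices, then for some value its expected number of calls is at least*
$$\frac1{1152}\Big(\sqrt{\kappa/N}\sum_{j=1}^Jk_js_j-3N\Big)\log\frac1\epsilon .$$

Theorem 4.1 follows by grouping the agents into dyadic classes according to $\min\{\sqrt{n_i},(\rho T)^{1/5}\}$ and using one alphabet per class.

## 7 Conclusions and Future Work

For ill-conditioned problems in high dimension, equation (2) determines the gradient complexity under local convexity up to a constant. With equal data sizes, local convexity begins to help only when $\rho m$ exceeds $n$.

Several questions remain. Our instances have exponentially large dimension, and we do not know the complexity in polynomial dimension. Algorithm 1 can run on any connected network by routing through one agent, but we have not optimized its communication. Its analysis does not cover strong convexity that is present only in $f$. Finally, Theorem 4.3(a) is weak for promises of full rank, such as convexity of every minibatch of a given size.

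## References

- Alacaoglu, A., and Malitsky, Y. 2022. Stochastic variance reduction for variational inequality methods. *COLT*.
- Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Allen-Zhu, Z. 2018. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.
- Hendrikx, H., Bach, F., and Massoulié, L. 2021. An optimal algorithm for decentralized finite-sum optimization. *SIAM J. Optim.* 31(4).
- Langberg, M., and Schulman, L. J. 2010. Universal ε-approximators for integrals. *SODA*.
- Liu, Z., and Low, B. K. H. 2024. Decentralized sum-of-nonconvex optimization. arXiv:2402.02356.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1).
- Peng, Y., Tang, Z., and Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
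- Sokolov, I., Condat, L., and Richtárik, P. 2026. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832.
- Wang, N., and Zhang, S. 2022. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524.
- Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhou, D., and Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.
- Zhou, K., Ding, Q., Shang, F., Cheng, J., Li, D., and Luo, Z.-Q. 2019. Direct acceleration of SAGA using sampled negative momentum. *AISTATS*.

---

# Appendix

Appendix A proves the lemmas of Section 6, and Appendix B deduces Theorem 4.1. Appendix C analyzes Algorithm 1. Appendix D proves Theorem 4.3.

## A Theoretical Analysis of the Hard Instance

### A.1 Established Results

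**Lemma A.1 (conditioning a Haar matrix).** *Let $U$ be a Haar orthogonal matrix. A deterministic adaptive procedure observes products $Ux$ and $U^\top y$ until a bounded stopping time. Let $E$ be the span of the inputs $x$ and the outputs $U^\top y$. Given the observations, $U$ is determined on $E$, and on $E^\perp$ it is a uniformly random isometry onto $(UE)^\perp$.*

This standard fact follows by induction. A uniform isometry, conditioned on the image or preimage of one vector, is uniform between the orthogonal complements.

**Lemma A.2 (Allen-Zhu 2018).** *If $g$ is $(\ell_1,\ell_2)$-smooth, then*
$$\|\nabla g(x)-\nabla g(y)\|^2\le(\ell_1-\ell_2)\langle\nabla g(x)-\nabla g(y),x-y\rangle+\ell_1\ell_2\|x-y\|^2 .$$

**Lemma A.3 (Auerbach).** *Every $r$-dimensional normed space has a basis of unit vectors $\mu_1,\dots,\mu_r$ such that $\max_l|\alpha_l|\le\|\sum_l\alpha_l\mu_l\|$ for all real $\alpha_1,\dots,\alpha_r$.*

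### A.2 Supporting Lemmas

**Proof of Lemma 6.2.** The trees use disjoint variables, so it suffices to bound the quadratic part of $g_a$ on one tree. There, both $Z$ and $\sum_bY_b$ are at most $\|x\|^2$. The design conditions give $\gamma^2\le\rho$ and $\gamma^2\le s^2$.

Since $2\gamma|X_b|\le Z+\gamma^2Y_b$, we have
$$-(1+2\rho)\|x\|^2\le S_b\le\|x\|^2 .$$
Also $P_b\ge0$ and $\sum_bP_b\le3s^2\|x\|^2$, so $|\sum_b\beta_b(a)P_b|\le6\|x\|^2$. The quadratic part of $g_a$ therefore lies between $-\frac{\ell_1}{18}(7+2\rho)\|x\|^2\ge-\frac{\ell_2}2\|x\|^2$ and $\frac{7\ell_1}{18}\|x\|^2$.

Under the hypothesis on $\mu$, the quadratic part of $\sum_a\mu(a)g_a$ is $\frac{\ell_1}{18}\sum_b\mu(b)(S_b+P_b)$. This is convex by (5). The vector $\mu=\mathbf 1$ satisfies the hypothesis by Definition 6.1. ∎

**Proof of Lemma 6.3.** By (5), $F$ is a sum over the trees of
$$\frac\lambda2\sum_{w,b}\|x_{wb}-k^{-1/2}U_{wb}x_w\|^2+\frac\sigma2\|x\|^2-c\langle e_1,x_{\mathrm{root}}\rangle .$$
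At the point $x_w=k^{-|w|/2}\xi_{|w|}u_w$, the gradient block of a node at depth $0<h<2H$ is
$$k^{-h/2}\big[\lambda(2\xi_h-\xi_{h-1}-\xi_{h+1})+\sigma\xi_h\big]u_w .$$
The same formula holds at the leaves with $\xi_{2H+1}:=\xi_{2H}$. At the root, the block is $[\lambda(\xi_0-\xi_1)+\sigma\xi_0-c]e_1$.

Define $\omega$ by $2\sinh(\omega/2)=\theta$, so that $\omega\le\theta$. For any $R>0$, all blocks vanish if
$$\xi_h=R\cosh\big(\omega(2H+\tfrac12-h)\big),\qquad c=\lambda(\xi_0-\xi_1)+\sigma\xi_0 .$$
This point is then the minimizer, and the tree contributes $c\xi_0/2$ to $\Delta$. Choose $R$ so that $c\xi_0/2=kH$.

We have $\xi_h\ge e^{-\theta h}\xi_0$. Since $\theta\le1$, it follows that $c\le(\lambda\theta+\sigma)\xi_0\le2\sigma\xi_0/\theta$. Since $H\ge1/\theta$,
$$kH\le\sigma\xi_0^2/\theta\le\sigma H\xi_0^2,$$
and so $\sigma\xi_0^2\ge k$. Finally, $H\le\log(1/\epsilon)/(8\theta)$. For $h\le2H$ this gives $\xi_h^2\ge e^{-4\theta H}\xi_0^2\ge\sqrt\epsilon\,\xi_0^2$. ∎

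**Proof of Lemma 6.4.** Fix the algorithm's coins. The answer to a call $(a,x)$ depends on the matrices only through the products $U_{wa}x_w$ and $U_{wa}^\top x_{wa}$. We may assume that the algorithm sees all of these products.

Fix a nonempty word $w=b_1\cdots b_l$. For its prefix of length $h$, write $U_h$, $u_h$ and $x_h$ for the corresponding matrix, unit vector and variable. After the algorithm has produced its output, append dummy calls $(b_1,0),\dots,(b_l,0)$.

Let $\nu_0=0$, and let $\nu_h$ be the first call after $\nu_{h-1}$ that has index $b_h$. These times all exist. The word $w$ is unreached exactly when call $\nu_l$ is a dummy call.

For $1\le h\le l$, let $E_h$ be the span of the vectors $x_{h-1}$ and $U_h^\top x_h$ over all calls $(b_h,x)$ strictly before $\nu_h$. Thus $E_1=\{0\}$. Let $E_{l+1}$ be the span of $\hat x_w$ if $w$ is unreached, and $\{0\}$ otherwise. All these spaces have dimension at most $q:=2Q+1$.

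Since $u_h=U_hu_{h-1}$,
$$\|\Pi_{E_{h+1}}u_h\|\le\|\Pi_{E_h}u_{h-1}\|+\big\|\Pi_{E_{h+1}}U_h\Pi_{E_h^\perp}u_{h-1}\big\|. \tag{7}$$

To bound the last term, condition on every matrix except $U_h$. This fixes $u_{h-1}$. Stop the run when call $\nu_h$ has been chosen but not yet answered.

At that moment $E_{h+1}$ is determined. For $h<l$, no call strictly between $\nu_h$ and $\nu_{h+1}$ has index $b_{h+1}$. So $E_{h+1}$ depends only on $U_{h+1}$ and on the calls chosen up to and including $\nu_h$. For $h=l$, we know whether call $\nu_l$ is a dummy call, and if it is, the output has already been produced.

By Lemma A.1, the vector $U_h\Pi_{E_h^\perp}u_{h-1}$ is conditionally uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d_0-q$. The last term of (7) therefore has second moment at most $q/(d_0-q)$. Summing (7) over $h$ gives
$$\mathbb E\|\Pi_{E_{l+1}}u_w\|\le l\sqrt{q/(d_0-q)} .$$

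The set of words is finite and does not depend on $d_0$. For large $d_0$, Markov's inequality and a union bound prove the lemma. ∎

**Proof of Lemma 6.5.** If every alphabet is discarded, the claimed bound is negative. Otherwise, let $W=\sum_jk_jH_j=\Delta$, with the sum over the remaining alphabets. Choose $d_0$ from Lemma 6.4 with $Q=\lfloor W/12\rfloor$.

Suppose the algorithm makes at most $W/24$ expected calls for every value of the matrices. Then it stops within $Q$ calls with probability at least $1/2$. Apply Lemma 6.4 to the algorithm truncated after $Q$ calls. With probability at least $0.4$, the original algorithm stops within $Q$ calls and the conclusion of that lemma holds. We work on this event.

Let $Q_j$ count the calls with index in $A_j$. Call tree $j$ *underqueried* if $Q_j\le k_jH_j/6$. The other trees satisfy $\sum k_jH_j\le6Q\le W/2$, so the underqueried trees carry at least half of $W$.

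In an underqueried tree, the number of reached words of length $H$ is at most
$$\binom{Q_j}H\le\Big(\frac{ek}6\Big)^H\le\frac{k^H}2 .$$
Extensions of an unreached word are unreached. Hence at least half of the words are unreached at each level $H<h\le2H$.

For an unreached word, the distance from $x_w^*$ to the span of $\hat x_w$ gives $\|\hat x_w-x_w^*\|^2\ge\frac34\|x_w^*\|^2$. By Lemma 6.3, an underqueried tree therefore contributes at least
$$\frac\sigma2\cdot\frac34\cdot\frac12\sum_{h=H+1}^{2H}\xi_h^2\ge\frac3{16}\sqrt\epsilon\,kH$$
to $\frac\sigma2\|\hat x-x^*\|^2$. Averaging over the matrices and the coins,
$$\tfrac\sigma2\mathbb E\|\hat x-x^*\|^2\ge0.4\cdot\tfrac3{32}\sqrt\epsilon\,\Delta>\epsilon\Delta,$$
because $\sqrt\epsilon\le e^{-8}$. This contradicts $\epsilon$-accuracy, so some value of the matrices forces more than $W/24$ expected calls.

It remains to bound $W$. We have $1/\theta_j=\frac13s_j\sqrt{\kappa/N}$, so $H_j\ge\frac1{48}s_j\sqrt{\kappa/N}\log(1/\epsilon)$. A discarded alphabet has $s_j\sqrt{\kappa/N}<3$. Together the discarded alphabets contribute at most $3N$ to $\sqrt{\kappa/N}\sum_jk_js_j$, and the lemma follows. ∎

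## B Proof of Theorem 4.1

Let $t=(\rho T)^{1/5}$ and $s_j=2^{-j}t$ for $j\ge1$. Let $A_j$ be the union of the sets $I_i$ with
$$s_j<\min\{\sqrt{n_i},t\}\le2s_j .$$
These sets partition $[N]$, and (2) gives $\sum_jk_js_j\ge T/2$.

Keep only the classes with $s_j^4\le\rho k_j$. The other classes contribute at most
$$\sum_{j\ge1}\frac{s_j^5}\rho=\frac{t^5}{31\rho}=\frac T{31},$$
so the kept classes satisfy $\sum_jk_js_j\ge T/3$.

For $b\in I_i\subseteq A_j$, put $\beta_b=\mathbf 1_{I_i}/n_i$. Since $s_j^2<n_i\le k_j$, this is a design.

For every agent $i'$, the vector $\mu=\mathbf 1_{I_{i'}}$ satisfies $\langle\mu,\beta_b\rangle=\mu(b)$. By Lemma 6.2, the instance (6) is locally convex for all values of the matrices. Since $\mathcal C\ge18N$, Lemma 6.5 gives at least
$$\frac{\mathcal C/3-3N}{1152}\log\frac1\epsilon\ge\frac{\mathcal C}{6912}\log\frac1\epsilon$$
expected calls. ∎

## C Theoretical Analysis of Pooled-SSNM

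### C.1 Parameters

Write $\zeta=\tau^2/\sigma=N/(128\ell_1T^2)$ and $V=n_0\ell_1\ell_2/N^2$.

**Lemma C.1.** *For all $i\in\mathcal G$, we have $p_i\le\frac14$ and $\tau_i\le\frac12$. Moreover,*
$$8\zeta L_i\le p_i^2\quad(i\in\mathcal S),\qquad8\zeta^2V\le p_0^4,\qquad\zeta\sum_{i\in\mathcal G}\frac{L_i}{p_i}\le\frac1{32}.$$

*Proof.* We have $1\le t_i\le T$. Also $2\tau\le2/\sqrt{128}<1/4$, since $T\ge N$ and $\kappa\ge1$. With (4), this gives the bounds on $p_i$ and $\tau_i$.

For $i\in\mathcal S$, we have $8\zeta L_i=n_i/(16T^2)\le p_i^2$.

The second inequality is trivial if the pool is empty. Otherwise (2) gives $T\ge n_0t$, so $t_0=t$ and $t^4=\rho T/t\ge\rho n_0$. Thus
$$8\zeta^2V=\frac{\rho n_0}{2048T^4}\le\Big(\frac t{4T}\Big)^4\le p_0^4 .$$

The last inequality follows from $p_i\ge1/(4T)$, $\sum_{i\in\mathcal G}L_i=\ell_1$ and $T\ge N$. ∎

### C.2 One Iteration

Condition on the state at the start of an iteration, and mark values at its end by $+$. Define
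$$D_i(y)=\phi_i(y)-\phi_i(x^*)-\langle\nabla\phi_i(x^*),y-x^*\rangle,\qquad D=\sum_{i\in\mathcal G}D_i(y_i),$$
$$B_i=\phi_i(y_i)-\phi_i(x_i)-\langle\nabla\phi_i(x_i),y_i-x_i\rangle,$$
and $\delta=\|z-x^*\|^2$, $\tilde\delta=\|\tilde z-x^*\|^2$. All these quantities are nonnegative.

**Lemma C.2.** *We have*
$$\mathbb E\Big[D^++\frac\sigma2(1+2\tau)\delta^+\Big]\le(1-\tau)D+\frac\sigma2\big((1-p_0)\delta+p_0\tilde\delta\big).$$

*Proof.* **Variance.** The estimator has mean $\bar v=\sum_{i\in\mathcal G}\nabla\phi_i(x_i)$. For a small agent, convexity and smoothness give $\|\nabla\phi_i(x_i)-\nabla\phi_i(y_i)\|^2\le2L_iB_i$.

For the pool, sum Lemma A.2 over $a\in I_0$. The inner-product terms have a nonpositive sum, because $\phi_0$ is convex and $\ell_1\le\ell_2$. Also $x_0-\tilde x=\tau_0(z-\tilde z)$. By independence of the coins,
$$\mathbb E\|v-\bar v\|^2\le\sum_{i\in\mathcal S}\frac{2L_i}{p_i}B_i+\frac{V\tau_0^2}{p_0}\|z-\tilde z\|^2 .$$
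Unbiasedness, Young's inequality and Lemma C.1 now give
$$\begin{aligned}\tau\,\mathbb E\langle\bar v-v,z^+-x^*\rangle&=\tau\,\mathbb E\langle\bar v-v,z^+-z\rangle\\&\le2\zeta\,\mathbb E\|v-\bar v\|^2+\frac\sigma8\mathbb E\|z^+-z\|^2\\&\le\sum_{i\in\mathcal S}\frac{p_i}2B_i+\frac{\sigma p_0}4\|z-\tilde z\|^2+\frac\sigma8\mathbb E\|z^+-z\|^2 .\end{aligned} \tag{8}$$

**Anchors.** The candidate anchor is $y_i'=\tau_iz^++(1-\tau_i)y_i=x_i+\tau_i(z^+-z)$. The tangent plane of $D_i$ at $x_i$ equals $D_i(y_i)-B_i$ at $y_i$, and is at most zero at $x^*$. By smoothness,
$$D_i(y_i')\le(1-\tau_i)\big(D_i(y_i)-B_i\big)+\tau_i\langle\nabla D_i(x_i),z^+-x^*\rangle+\frac{L_i\tau_i^2}2\|z^+-z\|^2 .$$
Step 4 accepts $y_i'$ with probability $p_i$, independently of $z^+$. Summing over $i$ and using $p_i\tau_i=\tau$ and Lemma C.1,
$$\mathbb ED^+\le(1-\tau)D-\sum_{i\in\mathcal G}\frac{p_i}2B_i+\tau\,\mathbb E\langle\bar v-\nabla f(x^*),z^+-x^*\rangle+\frac\sigma{64}\mathbb E\|z^+-z\|^2. \tag{9}$$

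**Proximal step.** Put $\bar z=(1-p_0)z+p_0\tilde z$. Then $(\bar z-z^+)/\eta-v\in\partial\psi(z^+)$, and $-\nabla f(x^*)\in\partial\psi(x^*)$. Strong monotonicity of $\partial\psi$ and $\tau/\eta=\sigma$ give
$$\begin{aligned}\tau\langle v-\nabla f(x^*),z^+-x^*\rangle&\le\sigma\langle\bar z-z^+,z^+-x^*\rangle-\tau\sigma\delta^+\\&=\frac\sigma2\Big[(1-p_0)\big(\delta-\|z^+-z\|^2\big)+p_0\big(\tilde\delta-\|z^+-\tilde z\|^2\big)-(1+2\tau)\delta^+\Big].\end{aligned} \tag{10}$$

Substitute (8) and (10) into (9), and use $\|z-\tilde z\|^2\le2\|z^+-z\|^2+2\|z^+-\tilde z\|^2$. The terms in $B_i$ have a nonpositive sum, and the terms in $\|z^+-\tilde z\|^2$ cancel. The coefficient of $\|z^+-z\|^2$ is $\sigma(\frac1{64}+\frac18+p_0-\frac12)<0$. What remains is the claim. ∎

### C.3 Proof of Theorem 5.1

Define the potential
$$\Phi=D+\frac\sigma2\big[(1-p_0+\tau)\delta+(1+\tau_0)\tilde\delta\big].$$
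Step 4 gives $\mathbb E\tilde\delta^+=(1-p_0)\tilde\delta+p_0\mathbb E\delta^+$. Since $(1+\tau_0)p_0=p_0+\tau$, Lemma C.2 yields
$$\mathbb E\Phi^+\le\Phi-\tau\Big(D+\frac\sigma2(\delta+\tilde\delta)\Big)\le\Big(1-\frac\tau2\Big)\Phi .$$

Initially $D\le\Delta$, because $-\nabla f(x^*)\in\partial\psi(x^*)$. Also $\frac\sigma2\delta=\frac\sigma2\tilde\delta\le\Delta$ by strong convexity. So the initial potential is at most $3.5\Delta$. At all times $\frac\sigma2\delta\le\frac43\Phi$. After $K$ iterations,
$$\tfrac\sigma2\mathbb E\|z-x^*\|^2\le5e^{-\tau K/2}\Delta\le\epsilon\Delta .$$

A component of group $i\in\mathcal G$ is queried once at initialization, and at most $3p_i$ times per iteration in expectation. By (4),
$$1+3p_iK=\mathcal O\big((1+t_i\sqrt{\kappa/N})\log(5/\epsilon)\big).$$
This is the stated bound for one component. The total follows from $\sum_{i\in\mathcal G}n_it_i=T$. ∎

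## D Extension to Other Convexity Promises

**Proof of Theorem 4.3(a).** Give $\mathcal V=\mathrm{span}\,\mathcal M$ the norm $\|\cdot\|_1$, and take a basis $\mu_1,\dots,\mu_r$ from Lemma A.3. Put $\pi_b=\sum_l|\mu_l(b)|$. Then $\sum_b\pi_b=r$, and
$$|\mu(b)|\le\pi_b\|\mu\|_1\qquad\text{for all }\mu\in\mathcal V .$$

The set $A=\{b:\pi_b\le2r/N\}$ has size $k\ge N/2$. For $b\in A$, the Hahn–Banach theorem extends the functional $\mu\mapsto\mu(b)$ from $\mathcal V$ to $(\mathbb R^N,\|\cdot\|_1)$ without increasing its norm. This gives a vector $\beta_b$ with $\|\beta_b\|_\infty\le2r/N$ and $\langle\mu,\beta_b\rangle=\mu(b)$ on $\mathcal V$. In particular, $\langle\mathbf 1,\beta_b\rangle=1$.

With
$$s=\min\big\{\sqrt{N/(2r)},\ (\rho N/2)^{1/4}\big\},$$
the single alphabet $A$ forms a design. Lemma 6.2 shows that every promised combination is convex. Since $ks\sqrt{\kappa/N}\ge\mathcal C_r/3$, Lemma 6.5 finishes the proof as in Appendix B. ∎

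**Proof of Theorem 4.3(b).** Use the single alphabet $A=[N]$, with $s^2=\min\{N,\sqrt{\rho N}\}$. Put $\alpha=\min\{1,n/s^2\}$ and
$$\beta_b=\frac\alpha n\mathbf 1_{I_i}+\frac{1-\alpha}N\mathbf 1\qquad(b\in I_i).$$
Then $\|\beta_b\|_\infty\le2/s^2$, so this is a design. It satisfies $Ns\sqrt{\kappa/N}=\mathcal C_1$.

If $\alpha=1$, every $f_i$ is convex by Lemma 6.2. Otherwise $\alpha P_a\ge nY_a$. Using $2\gamma X_a\le nY_a+\gamma^2Z/n$ and $P_b\ge0$, we obtain
$$\sum_{a\in I_i}\Big(S_a+\sum_b\beta_b(a)P_b\Big)\ge\sum_{a\in I_i}(S_a+\alpha P_a)\ge-\gamma^2\sum_{a\in I_i}\Big(\frac Zn+Y_a\Big)\ge-2\rho\|x\|^2 .$$
Hence the quadratic part of $f_i$ is at least $-\frac{\ell_2}{9n}\|x\|^2$, and $f_i+\frac{\ell_2}{2n}\|\cdot\|^2$ is convex.

Lemma 6.5 gives at least $(\mathcal C_1-3N)\log(1/\epsilon)/1152$ expected calls. Since $\mathcal C_1\ge18N$, this exceeds the stated bound. ∎
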